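# k-fold Boolean combinations of a given concept class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every concept class of finite positive VC dimension $d$, the largest VC dimension of a $k$-fold Boolean combination is, up to factors depending only on $d$, the smaller of $k\log k$ and the value of the dual shatter function at $k$. For classes of unrestricted dimension, we give a characterization with absolute constants, at the cost of doubling the number of operands.

Keywords: combinatorial problems, VC dimension, concept class, Boolean combination of concepts, dual shatter function

## 1 Introduction

Unions, majority votes and decision trees all form a new concept by applying a Boolean function to $k$ primitive concepts. If the function is fixed and the primitive class has bounded Vapnik-Chervonenkis (VC) dimension, then counting shows that the combinations have VC dimension $O(k\log k)$ [3, 5]. Alon, Gonen, Hazan and Moran [1] extended this bound to a varying function, and they used the dual VC dimension to bound the combinations of $k$ fixed concepts. The matching lower bounds concern particular classes. Eisenstat and Angluin [8] found a class of VC dimension 5 whose $k$-fold union needs the logarithm, Eisenstat [7] found one of VC dimension 2, and Csikós, Kupavskii and Mustafa [4] showed that halfspaces in $\mathbf R^4$ are another example. Eisenstat closed by asking when Boolean combinations grow no faster than the sum of the primitive dimensions, a question that Johnson [11] had studied in model theory.

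In this work, we determine the worst-case growth for every class $\mathcal C$ of finite positive VC dimension $d$. Let $\pi^*(k)$ be the largest number of cells into which $k$ concepts of $\mathcal C$ divide the domain. Theorem 1 states that
$$\max_{f:\{0,1\}^k\to\{0,1\}}\mathrm{VCdim}\big(f(\mathcal C,\dots,\mathcal C)\big)=\Theta_d\big(\min\{\pi^*(k),\,k\log k\}\big),$$
and that almost every $f$ attains this order for all classes of dimension $d$ at once. Thus the logarithm can be dropped for all Boolean functions exactly when $\pi^*(k)=O(k)$. Theorem 11 allows $k$ different classes of any dimensions. It gives two necessary conditions for a set to be shattered, and shows that they suffice to shatter an absolute constant fraction of the set if each class may be used twice.

The main difficulty is that the class is no longer ours to design. Each operand must contribute its share of information, and these contributions must fall on different points. We arrange this by distributing the information in a concept over the points, at most one bit to each, and then directing each new operand to the points that still have room.

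## 2 Definitions

A *concept* on a set $X$ of *points* is a function $c:X\to\{0,1\}$, which we identify with a subset of $X$. A *class* is a nonempty set of concepts. It *shatters* a finite set $Y$ if its restrictions to $Y$ include all $2^{|Y|}$ functions, and its *VC dimension* is the supremum of the sizes of the sets that it shatters.

The *signature* of a point $x$ under a tuple $\mathbf c=(c_1,\dots,c_k)$ of concepts is $\mathbf c(x)=(c_1(x),\dots,c_k(x))$. For $f:\{0,1\}^k\to\{0,1\}$, the class $f(\mathcal C_1,\dots,\mathcal C_k)$ consists of the concepts $x\mapsto f(\mathbf c(x))$ with $c_i\in\mathcal C_i$. We abbreviate $f(\mathcal C,\dots,\mathcal C)$ to $f(\mathcal C)$. The *dual shatter function* $\pi^*(k)=\pi^*_{\mathcal C}(k)$ is the largest number of distinct signatures under a $k$-tuple from $\mathcal C$. It is nondecreasing in $k$.

Logarithms are to base 2, and $H$ is the binary entropy function. We use three standard facts.

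- *Sauer and Shelah* [13, 14]. A class of VC dimension at most $d$ on $n$ points has at most $\sum_{j\le d}\binom nj$ concepts. This sum is at most $(n+1)^d$, and it is at most $2^{H(\varepsilon)n}$ if $d\le\varepsilon n$ and $\varepsilon\le1/2$.
- *Assouad* [2]. If $\mathrm{VCdim}(\mathcal C)\le d$, then the signatures under a $k$-tuple from $\mathcal C$, viewed as a class on $\{1,\dots,k\}$, have VC dimension at most $d^*=2^{d+1}$. In particular, $\pi^*(k)\le(k+1)^{d^*}$.
- *Haussler, Littlestone and Warmuth* [10]. A set $V\subseteq\{0,1\}^k$ of VC dimension at most $D$ has at most $D|V|$ *edges*, that is, pairs of vectors that differ in exactly one coordinate.

## 3 Bounded VC dimension

This section is devoted to the following theorem.

**Theorem 1.** *For every $d\ge1$ there exist $\lambda,\Lambda>0$ such that the following hold for all $k\ge2$. Let $\mathcal C$ range over the classes with $1\le\mathrm{VCdim}(\mathcal C)\le d$, and let $M_{\mathcal C}=\min\{\pi^*_{\mathcal C}(k),\,k\log k\}$.*

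*(i) For every $f:\{0,1\}^k\to\{0,1\}$ and every $\mathcal C$, $\mathrm{VCdim}(f(\mathcal C))\le\Lambda M_{\mathcal C}$.*

*(ii) There exists $f:\{0,1\}^k\to\{0,1\}$ such that for every $\mathcal C$, $\mathrm{VCdim}(f(\mathcal C))\ge\lambda M_{\mathcal C}$. The fraction of functions $f$ with this property tends to 1 as $k\to\infty$.*

After proving the upper bound, we consider an easier problem in which each point may have its own Boolean function. We return to a single function by spending some of the operands on telling the points apart.

### 3.1 Framework

An operand that is to contribute $L$ bits needs $2^L$ choices, and these choices must be visible at about $L$ points. The following quantity records both requirements.

**Definition 2.** The *rank* $r_{\mathcal C}(Z)$ of a finite set $Z\subseteq X$ is the largest integer $L\ge0$ such that $\mathcal C$ contains $2^L$ concepts, any two of which differ on at least $L$ points of $Z$.

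The rank is at most $|Z|$ and is nondecreasing in $Z$.

**Lemma 3.** *If $r_{\mathcal C}(Z)=L$, then there are at most $3^L$ concepts in $\mathcal C$, called centers, such that every concept in $\mathcal C$ differs from some center on at most $L$ points of $Z$.*

*Proof.* A subclass whose concepts pairwise differ on more than $L$ points of $Z$ has at most $2^{L+1}-1\le3^L$ members. Take a maximal such subclass. □

We will also need to change the argument of $\pi^*$ by a constant factor.

**Lemma 4.** *If $\mathrm{VCdim}(\mathcal C)\le d$, then $\pi^*(2m)\le4^{d^*}\pi^*(m)$ for all $m\ge1$.*

*Proof.* If $m<2d^*$, use $\pi^*(2m)\le2^m\pi^*(m)$. Otherwise, let $m<j\le2m$, and let $V$ be the set of signatures under a $j$-tuple with $|V|=\pi^*(j)$. Some coordinate accounts for at most $d^*|V|/j$ edges of $V$. Deleting that coordinate merges only the ends of these edges, so
$$\pi^*(j-1)\ge(1-d^*/j)\,\pi^*(j)\ge4^{-d^*/j}\pi^*(j).$$
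Multiply these $m$ inequalities. □

### 3.2 Upper bound

The bound in terms of $\pi^*$ holds even when the Boolean function is allowed to vary.

**Definition 5.** A finite set $Y$ is *separable* by $\mathcal C_1,\dots,\mathcal C_k$ if it is shattered by $\bigcup_f f(\mathcal C_1,\dots,\mathcal C_k)$, where $f$ ranges over all Boolean functions of $k$ variables.

The next proof is an application of Haussler's packing argument [9], in the form due to Chazelle (see [12, Section 5.3]).

**Lemma 6.** *If $\mathrm{VCdim}(\mathcal C)\le d$ and $Y$ is separable by $k$ copies of $\mathcal C$, then $|Y|\le2\pi^*(16d^*k)$.*

*Proof.* For each $S\subseteq Y$, fix $k$ concepts with a Boolean combination that equals $S$ on $Y$. Draw a random concept by choosing $S$ uniformly and then choosing uniformly among its $k$ concepts. Two given points of $Y$ lie on opposite sides of $S$ with probability $1/2$, so the random concept distinguishes them with probability at least $1/(2k)$.

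Let $n=|Y|$, draw $s=16d^*k$ such concepts independently, and let $V$ be the resulting set of signatures of points in $Y$. The *mass* of a signature is the number of points of $Y$ that have it, and the mass of an edge is the smaller of the masses of its ends. Every nonempty subset of $V$ induces a graph with a vertex of degree at most $2d^*$. Deleting such vertices one at a time shows that the edges have total mass at most $2d^*n$. By symmetry, the edges in the last coordinate have expected mass at most $2d^*n/s=n/(8k)$.

Now condition on the first $s-1$ concepts, which divide $Y$ into at most $\pi^*(s)$ cells. If the last concept splits a cell of size $b$ into parts of sizes $b_0$ and $b_1$, then the cell contributes mass $\min\{b_0,b_1\}\ge b_0b_1/b$. Since $\mathbf E[b_0b_1]\ge\binom b2/(2k)$, its expected contribution is at least $(b-1)/(4k)$. Summing over cells gives $(n-\pi^*(s))/(4k)\le n/(8k)$, and so $n\le2\pi^*(s)$. □

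*Proof of Theorem 1(i).* Suppose that $f(\mathcal C)$ shatters a set of $n$ points. This set is separable, so $n=O_d(\pi^*(k))$ by Lemmas 4 and 6. Counting tuples gives $2^n\le(n+1)^{dk}$, so $n=O_d(k\log k)$ as well. □

### 3.3 Component classes

This subsection and the next make no assumption about VC dimension. We first show how to distribute the information in one operand over the points.

**Lemma 7.** *Let $\mathcal F$ consist of $2^L$ concepts, any two of which differ on at least $L$ points of a finite set $Z$. There exist weights $w_x(c)\in[0,1]$, for $x\in Z$ and $c\in\mathcal F$, such that for a uniformly random $c\in\mathcal F$,*

*(a) $\mathbf E\sum_{x\in Z}w_x(c)\ge L/3$, and*

*(b) for every set $A\subseteq Z$ and every concept $h$,*
$$\mathbf E\Big[\mathbf 1\{c=h\text{ on }A\}\;2^{\sum_{x\in A}w_x(c)}\Big]\le1.$$

*Proof.* We refine a partition of $\mathcal F$ at random, starting with one part and visiting the points of $Z$ in a fixed order. At the point $x$, treat each current part $\mathcal G$ as follows. For $c\in\mathcal G$, let $p_x(c)$ be the fraction of $\mathcal G$ that agrees with $c$ at $x$. If all members of $\mathcal G$ agree at $x$, do nothing. Otherwise, let $p\le1/2$ be the smaller of the two fractions, and with probability $1/\log(1/p)$ split $\mathcal G$ according to the value at $x$.

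Let $t_x(c)=\log(1/p_x(c))$ if the part containing $c$ is split at $x$, and let $t_x(c)=0$ otherwise. Define $w_x(c)$ to be the expectation of $t_x(c)$ over the random splits. Given the earlier splits, the expectation of $t_x(c)$ is either 0 or $\log(1/p_x(c))/\log(1/p)$. It is therefore at most 1, and it equals 1 when $p_x(c)\le1/2$. It follows that $w_x(c)\in[0,1]$. It also follows that the number $N(c)$ of points $x$ with $p_x(c)\le1/2$ has expectation at most $\sum_xw_x(c)$.

To prove (a), consider a part of the final partition. If it is a singleton $\{c\}$, then $\sum_xt_x(c)$ telescopes to $\log|\mathcal F|=L$. Otherwise, any two of its members $c,c'$ shared a part throughout. At each point where they differ, one of $p_x(c),p_x(c')$ is at most $1/2$, so $N(c)+N(c')\ge L$. Averaging over pairs shows that $N$ has mean at least $L/2$ on the part. In both cases, $\sum_xt_x(c)+2N(c)$ has mean at least $L$ on the part. Averaging over $\mathcal F$ and over the splits gives $3\,\mathbf E\sum_xw_x(c)\ge L$.

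To prove (b), fix the outcome of the splits. We claim that if $\mathcal G$ is a part at some stage and $A'$ is the set of points of $A$ not yet visited at that stage, then
$$\sum_{c\in\mathcal G:\ c=h\text{ on }A'}2^{\sum_{x\in A'}t_x(c)}\le|\mathcal G|.$$
This is clear at the last stage, and we argue by backward induction. Let $x$ be the next point to be visited.

- If $\mathcal G$ is not split at $x$, then $t_x=0$ on $\mathcal G$, and the claim follows from the claim for $\mathcal G$ at the next stage.
- If $\mathcal G$ is split and $x\notin A$, add the claims for the two new parts.
- If $\mathcal G$ is split and $x\in A$, then only the new part $\mathcal G'$ that agrees with $h$ at $x$ contributes. Its sum at the next stage is at most $|\mathcal G'|$ and is multiplied by $|\mathcal G|/|\mathcal G'|$.

The claim for $\mathcal G=\mathcal F$ at the first stage is (b) with $t_x$ in place of $w_x$. Averaging over the splits and applying Jensen's inequality gives (b). □

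### 3.4 Assembly

We now combine the operands, allowing a different Boolean function at each point.

**Lemma 8.** *For every $\alpha\in(0,1/2]$ there exists $\gamma>0$ with the following property. Let $\mathcal C_1,\dots,\mathcal C_k$ be classes, and let $Y$ be a set of $n$ points such that*
$$\sum_{i=1}^kr_{\mathcal C_i}(Z)\ge\alpha n\qquad\text{for all }Z\subseteq Y\text{ with }|Z|\ge n/2.$$
*Let $f_x:\{0,1\}^k\to\{0,1\}$, for $x\in Y$, be independent uniformly random functions. With probability at least $1/2$, the concepts $x\mapsto f_x(\mathbf c(x))$ with $\mathbf c\in\mathcal C_1\times\dots\times\mathcal C_k$ form a class on $Y$ of VC dimension at least $\lfloor\gamma n\rfloor$.*

*Proof.* We draw a random tuple $\mathbf c$ in $k$ steps, independently of the $f_x$. Each point of $Y$ carries a *load*, initially 0. At step $i$, let $Z_i$ be the set of points with load less than 1, and let $L_i=r_{\mathcal C_i}(Z_i)$. Take a family of $2^{L_i}$ concepts in $\mathcal C_i$ that witnesses this rank, together with weights from Lemma 7, making both choices as functions of $i$ and $Z_i$. Draw $c_i$ uniformly from the family, and add $w_x(c_i)$ to the load of each $x\in Z_i$.

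Let $\ell_x<2$ be the final load of $x$, and let $T=\sum_x\ell_x$. The set $Z=\{x:\ell_x<1\}$ is contained in every $Z_i$. If $|Z|\ge n/2$, then $\sum_iL_i\ge\alpha n$ by hypothesis, and otherwise $T\ge n/2$. Thus $T+\sum_iL_i\ge\alpha n$ always. Lemma 7(a) gives $\mathbf E\sum_iL_i\le3\,\mathbf ET$, so $\mathbf ET\ge\alpha n/4$. Put $\tau=\alpha/8$. Since $T\le2n$,
$$\Pr[T\ge\tau n]\ge\tau/2.$$
Let $\mu$ be the distribution of $\mathbf c$ conditioned on this event.

Fix a tuple $\mathbf h$ and a set $A\subseteq Y$. Applying Lemma 7(b) to $A\cap Z_i$ at each step, conditionally on the earlier steps, we obtain
$$\mathbf E\Big[\mathbf 1\{\mathbf c=\mathbf h\text{ on }A\}\;2^{\sum_{x\in A}\ell_x}\Big]\le1.$$
Choose $\varepsilon\in(0,1/2)$ with $3\varepsilon+H(\varepsilon)\le\tau$. If $A$ omits at most $\varepsilon n$ points of $Y$ and $T\ge\tau n$, then $\sum_{x\in A}\ell_x\ge(\tau-2\varepsilon)n$. For such a set $A$, therefore,
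$$\mu(\mathbf c=\mathbf h\text{ on }A)\le(2/\tau)\,2^{-(\tau-2\varepsilon)n}.$$
There are at most $2^{H(\varepsilon)n}$ such sets. Hence two independent samples from $\mu$ give different signatures to at most $\varepsilon n$ points with probability at most $(2/\tau)2^{-\varepsilon n}$.

If two tuples give different signatures to more than $\varepsilon n$ points, then they define the same concept on $Y$ with probability at most $2^{-\varepsilon n}$ over the choice of the $f_x$. Altogether, two samples from $\mu$ define the same concept with probability at most $(3/\tau)2^{-\varepsilon n}$. By Markov's inequality, for at least half of the choices of the $f_x$, the conditional probability of this event is at most $(6/\tau)2^{-\varepsilon n}$.

Two independent samples from a distribution on $K$ outcomes coincide with probability at least $1/K$. For these choices of the $f_x$, the class thus has at least $(\tau/6)2^{\varepsilon n}$ concepts. This exceeds $2^{\varepsilon n/2}$ once $n\ge n_0$, where $n_0\ge2$ depends only on $\alpha$. Choose $\gamma\in(0,1/n_0)$ with $H(\gamma)\le\varepsilon/2$. The conclusion follows from the Sauer-Shelah lemma if $n\ge n_0$, and it is trivial otherwise. □

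### 3.5 Lower bound

When the VC dimension is bounded, concepts that tell many points apart necessarily have large rank.

**Lemma 9.** *Let $\mathrm{VCdim}(\mathcal C)\le d$. Suppose that $a_1,\dots,a_m\in\mathcal C$ give distinct signatures to the $n$ points of $Y$, where $16\le n\le m\log m$, and let $\mathcal A=\{a_1,\dots,a_m\}$. Then $m\,r_{\mathcal A}(Z)\ge n/(4d^*)$ for all $Z\subseteq Y$ with $|Z|\ge n/2$.*

*Proof.* Let $L=r_{\mathcal A}(Z)$. We may assume that $mL<n/4$. Replace each $a_j$ by a center as in Lemma 3. This changes the signatures of at most $mL$ points of $Z$, so the centers give distinct signatures to at least $n/4\ge\sqrt n\ge4$ points. There is then more than one center, so $L\ge1$ and
$$\sqrt n\le\pi^*(3^L)\le(3^L+1)^{d^*}\le4^{d^*L}.$$
Thus $L\ge(\log n)/(4d^*)$. Finally, $n\le m\log m$ implies $n/\log n\le m$. □

*Proof of Theorem 1(ii).* Two concepts in $\mathcal C$ disagree at some point, and tuples made from these two give that point every signature. Hence $\mathrm{VCdim}(f(\mathcal C))\ge1$ for every nonconstant $f$. This settles bounded $k$, so let $k$ be large and let $f$ be uniformly random.

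We first find many independent random functions inside $f$. By Bertrand's postulate, there is a prime $p=2m+1$ with $k/8\le p\le k/4$. Let $\rho$ be the cyclic shift on $\{0,1\}^p$. For $\sigma\in\{0,\dots,p-1\}^3$ and $u\in\{0,1\}^p$, define
$$g_\sigma(u)=f(u,\ \rho^{\sigma_1}u,\ \rho^{\sigma_2}u,\ \rho^{\sigma_3}u,\ u_1,\dots,u_1),$$
where copies of $u_1$ bring the length up to $k$. Every argument of $f$ is a coordinate of $u$, so $g_\sigma(\mathcal C)\subseteq f(\mathcal C)$ for every $\mathcal C$. Since $p$ is prime, a nonconstant vector has $p$ distinct shifts. The values $g_\sigma(u)$, over all $\sigma$ and all nonconstant $u$, are therefore independent uniform bits.

Let $\alpha=1/(4d^*)$, and take $\gamma$ from Lemma 8. Call $Y\subseteq\{0,1\}^m$ a *test set* if it consists of at most $m\log m$ nonconstant vectors and satisfies the hypothesis of Lemma 8 for $m$ copies of the class of coordinate functions. For a test set $Y$ and a given $\sigma$, the functions
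$$f_x(v)=g_\sigma(x,x_1,v)\qquad(x\in Y,\ v\in\{0,1\}^m)$$
are independent and uniformly random. They satisfy the conclusion of Lemma 8 with probability at least $1/2$, independently for the $p^3$ values of $\sigma$. There are at most $2^{m^3}$ test sets. With probability at least $1-2^{m^3-p^3}$, then, every test set has a successful $\sigma$. Fix a nonconstant $f$ with this property; the fraction of such $f$ tends to 1.

Now consider any $\mathcal C$. Choose $a_1,\dots,a_m\in\mathcal C$ with $\pi^*(m)$ signatures, and let
$$n=\min\{\pi^*(m)-2,\ \lfloor m\log m\rfloor\}.$$
Since $k\le32m$, Lemma 4 gives $M_{\mathcal C}=O_d(\max\{n,1\})$. If $n<16$, the bound $\mathrm{VCdim}(f(\mathcal C))\ge1$ suffices. Otherwise, choose $n$ points with distinct nonconstant signatures, and identify each point with its signature. The $a_j$ become the coordinate functions, and the points form a test set by Lemma 9. For a successful $\sigma$, each concept $x\mapsto f_x(\mathbf c(x))$ is the restriction of
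$$g_\sigma(a_1,\dots,a_m,a_1,c_1,\dots,c_m)\in f(\mathcal C).$$
Hence $\mathrm{VCdim}(f(\mathcal C))\ge\max\{1,\lfloor\gamma n\rfloor\}\ge\gamma n/2$. □

## 4 Unrestricted VC dimension

The constants in Theorem 1 cannot both be independent of $d$, since a single operand already has VC dimension $d$. To obtain absolute constants, we keep the rank in the statement. We may then also let the classes differ.

**Definition 10.** A finite set $Y$ is *admissible* for $\mathcal C_1,\dots,\mathcal C_k$ if it is separable by these classes and satisfies the *rank condition*
$$|Z|\le6\sum_{i=1}^kr_{\mathcal C_i}(Z)\qquad\text{for all }Z\subseteq Y.$$

**Theorem 11.** *There is an absolute constant $\delta>0$ such that the following hold for all classes $\mathcal C_1,\dots,\mathcal C_k$ on $X$ and all finite $Y\subseteq X$.*

*(i) If $f(\mathcal C_1,\dots,\mathcal C_k)$ shatters $Y$ for some $f$, then $Y$ is admissible.*

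*(ii) If $Y$ is admissible, then for some $f:\{0,1\}^{2k}\to\{0,1\}$, the class $f(\mathcal C_1,\dots,\mathcal C_k,\mathcal C_1,\dots,\mathcal C_k)$ shatters a subset of $Y$ with at least $\delta|Y|$ points.*

*Proof.* (i) Separability is immediate. Let $Z\subseteq Y$, $z=|Z|$ and $R=\sum_ir_{\mathcal C_i}(Z)$. By Lemma 3, there are at most $3^R$ tuples of centers, and replacing every operand by a center changes the combination on at most $R$ points of $Z$. As $Z$ is shattered,
$$2^z\le3^R\sum_{j\le R}\binom zj\le9^R\sum_{j=0}^z\binom zj3^{-j}=9^R(4/3)^z.$$
Since $(3/2)^6>9$, we get $z\le6R$.

(ii) Let $n=|Y|\ge1$. Suppose first that every tuple in $\mathcal C_1\times\dots\times\mathcal C_k$ gives at most $n/2$ signatures to the points of $Y$. For each $S\subseteq Y$, separability provides a tuple and a function $f_S$ that together define $S$ on $Y$. A uniformly random $f:\{0,1\}^k\to\{0,1\}$ agrees with $f_S$ on the signatures that occur with probability at least $2^{-n/2}$. Some $f$ therefore yields at least $2^{n/2}$ subsets of $Y$. As $H(1/10)<1/2$, the class $f(\mathcal C_1,\dots,\mathcal C_k)$ shatters more than $n/10$ points of $Y$, and the other $k$ operands can be ignored.

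Otherwise, some tuple $\mathbf a$ gives distinct signatures to the points of a set $Y'\subseteq Y$ with $|Y'|>n/2$. By the rank condition, Lemma 8 applies to $Y'$ with $\alpha=1/12$. Take functions $f_x$ that satisfy its conclusion, and set $f(\mathbf a(x),v)=f_x(v)$ for $x\in Y'$, with arbitrary values elsewhere. Fixing the first $k$ operands to $\mathbf a$ shatters $\lfloor\gamma|Y'|\rfloor$ points. Should this number be 0, the rank condition for a singleton shows that some $\mathcal C_i$ shatters a point of $Y$, and we take $f$ to be the $i$th variable. Thus $\delta=\min\{1/10,\gamma/4\}$ works. □

Neither condition can be omitted. The cube $\{0,1\}^k$ is separable by $k$ copies of its class $\mathcal C$ of coordinate functions, yet $f(\mathcal C)$ has at most $k^{2k}$ concepts when $f$ has $2k$ variables. For half-lines in $\mathbf R$, a nonempty set $Z$ has rank at least $\max\{1,\lfloor\frac12\log|Z|\rfloor\}$, so any $\lfloor k\log k\rfloor$ points satisfy the rank condition. Yet combinations of $2k$ half-lines shatter at most $2k+1$ points.

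The rank condition has the same form as the condition in the matroid partition theorem of Edmonds and Fulkerson [6]. If each point may have its own Boolean function, it is the only obstruction, up to an absolute constant factor and without doubling the operands. The counting in (i) still applies, and Lemma 8 gives the converse.

## 5 Linear growth

Theorem 1 has the following immediate consequence.

**Corollary 12.** *Let $\mathcal C$ have finite positive VC dimension. The maximum of $\mathrm{VCdim}(f(\mathcal C))$ over Boolean functions of $k$ variables is $O(k)$ if and only if $\pi^*(k)=O(k)$. It is $\Theta(k\log k)$ if and only if $\pi^*(k)=\Omega(k\log k)$.*

In model-theoretic terms, the family defined by a formula $\varphi(x;y)$ of finite VC dimension has at most linear growth exactly when there are $O(k)$ complete $\varphi$-types over any $k$ parameters.

Classes of VC dimension 1 are of this kind. After taking symmetric differences with one fixed concept, the class contains the empty concept, so any two signatures are nested or disjoint as subsets of $\{1,\dots,k\}$. There are at most $2k$ such sets, and hence $\pi^*(k)\le4k$ for the original class. The linear bound known for unions of such a class [7, 8] thus holds, up to a constant factor, for all Boolean functions. Halfplanes behave differently. Their $k$-fold unions have VC dimension $2k+1$ (see [7]), but their dual shatter function is quadratic, so almost every Boolean function gives $\Theta(k\log k)$.

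There is no gap between the two extremes, even in VC dimension 2. For example, the growth can be $\Theta(k\log\log k)$.

**Theorem 13.** *Let $\phi$ be a nondecreasing function on the integers $k\ge2$ with $1\le\phi(k)\le\log k$ and $\phi(k^2)=O(\phi(k))$. There exists a class $\mathcal C$ of VC dimension at most 2 for which the maximum of $\mathrm{VCdim}(f(\mathcal C))$ over Boolean functions of $k$ variables is $\Theta(k\phi(k))$.*

*Proof.* Consider a random graph on $N$ vertices with edge probability $\phi(N)/N$. For a positive integer $q$, the probability that some $t$ vertices span at least $qt$ edges is at most
$$\left[\frac{eN}t\left(\frac{e\,t\,\phi(N)}{2qN}\right)^q\right]^t.$$
For $t\le\sqrt N$ and $q=2$, the bracket is $O(\phi(N)^2/\sqrt N)$. For $t>\sqrt N$ and $q=\lceil3\phi(N)\rceil$, it is at most $e/8$. The sum over $t$ tends to 0, and with probability tending to 1 the graph has at least $N\phi(N)/4$ edges. For each large power of two $N$, fix a graph $G_N$ with this many edges and none of these dense subgraphs.

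Let $X$ be the edge set of the disjoint union of the $G_N$. For each vertex, let $\mathcal C$ contain the set of edges at that vertex. Distinct concepts share at most one point, so $\mathrm{VCdim}(\mathcal C)\le2$ by [7, Lemma 3].

The concepts of $k$ vertices produce one signature for each edge that the vertices span, and at most $k+1$ others. If $t$ of the vertices lie in $G_N$, then they span at most $2t$ edges when $N\ge t^2$, and $O(t\phi(k^2))$ edges when $N<t^2$. Hence $\pi^*(k)=O(k\phi(k))$. Taking all vertices of the graph $G_N$ with $k/2<N\le k$ gives $\pi^*(k)=\Omega(k\phi(k))$. Now apply Theorem 1. □

## 6 Discussion

Our lower bounds concern the worst Boolean function and, in bounded dimension, a typical one. They do not determine $\mathrm{VCdim}(f(\mathcal C))$ for a prescribed $f$.

It would be interesting to find an explicit function with the property in Theorem 1(ii). For large $k$, no symmetric function has it, which rules out union, majority and parity. Indeed, the axis-parallel lines in the plane have at most $2n+1$ restrictions to $n$ points. A symmetric combination of $k$ of them has at most $\binom{2n+k}k$ restrictions, and hence VC dimension $O(k)$, although $\pi^*(k)=\Theta(k^2)$. For this class, the logarithm comes entirely from the order of the operands.

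We have made no attempt to optimize the dependence on $d$ in Theorem 1, which passes through Assouad's exponential bound. Theorem 11 avoids this dependence but refers to separability. Lemma 6 relates separability to the dual shatter function in bounded dimension, and we do not know a comparably simple description with absolute constants.
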